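\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\LL}{\mathcal L}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\II}{\mathcal I}
\newcommand{\cs}{\mathsf c}
\newcommand{\sn}{\mathsf s}
\newcommand{\vep}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}_1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ric}{Ric}

\title[Isoperimetry and Sobolev inequality without reversibility]
{Sharp isoperimetric comparison with the sphere and centered Sobolev inequality for non-reversible diffusions under curvature, dimension and diameter bounds}
\author{Claude}
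\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\LL=\Delta+Z$ act on a compact connected manifold of diameter at most $D$, with empty or convex boundary, and satisfy $CD(K,n)$ with $K\in\rr$ and $2\le n<\infty$. The smooth drift $Z$ need not be a gradient. We prove that the invariant probability measure of $\LL$ satisfies the isoperimetric inequality of the $n$-sphere of radius
$$
R=\int_0^{D/2}\cos^{n-1}\Big(t\sqrt{\tfrac{K}{n-1}}\Big)\,dt\ \Big/\ \int_0^{\pi/2}\cos^{n-1}t\,dt ,
$$
where for $K>0$ we take $D$ at most the Myers bound. This radius is optimal for all $K,n,D$. We thus obtain the sharp form of the B\'erard--Besson--Gallot inequality, without assuming reversibility. It follows that the centered Sobolev inequality holds with constant $R^2/n$ up to the critical exponent, and that in every $\Phi$-entropy the diffusion converges at least as fast as Brownian motion on that sphere.
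\end{abstract}

\maketitle

\section{Introduction}

\subsection{Centered Sobolev inequality}
Consider a diffusion generator $\LL=\Delta+Z$ on a compact connected Riemannian manifold $M$, with semigroup $(P_t)$ and invariant probability measure $\mu$. For $p\ge1$, let $C_S(p)$ be the smallest constant such that
\begin{equation}\label{Sp}
\frac1{p-2}\left[\Big(\int f^pd\mu\Big)^{2/p}-\int f^2d\mu\right]\le C_S(p)\int|\nabla f|^2d\mu,\qquad 0\le f\in H^1(M).
\end{equation}
The case $p=1$ is the Poincar\'e inequality, and the limit $p\to2$ is the log-Sobolev inequality. The basic estimate of $C_S(p)$ is due to Bakry and Ledoux.

\begin{thm}[\cite{BL1}, {\cite[Theorem 3.1]{Le}}]\label{thmBL}
If $\LL$ is reversible and satisfies the curvature-dimension condition $CD(K,n)$ with $K>0$ and $n>2$, then $C_S(p)\le\frac{n-1}{nK}$ for $1\le p\le\frac{2n}{n-2}$.
\end{thm}

Cheng and Wu identified the meaning of $C_S(p)$ for the dynamics. Write $H^\mu_\Phi(f)=\int\Phi(f)d\mu-\Phi(\int fd\mu)$. Let $\Phi_p(x)$ be $x^{2/p}$, $x\log x$ or $-x^{2/p}$ according as $p<2$, $p=2$ or $p>2$.

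\begin{thm}[{\cite[Theorem 2.2]{CW}}]\label{thmCW}
Whether or not $\LL$ is reversible, \eqref{Sp} is equivalent to
$$
H^\mu_{\Phi_p}(P_tf)\le e^{-2t/C_S(p)}H^\mu_{\Phi_p}(f),\qquad t\ge0,\quad 0\le f\in L^1(\mu).
$$
\end{thm}

To apply Theorem \ref{thmCW} to a non-reversible diffusion, one has to bound $C_S(p)$ in terms of the generator alone, because $\mu$ is in general unknown. We do this through isoperimetry.

\subsection{Comparison with the sphere}
For real $n\ge2$, let $\sigma$ be the probability measure on $J=[-\frac\pi2,\frac\pi2]$ with density
$$
\varphi(\theta)=\frac{\cos^{n-1}\theta}{W_n},\qquad W_n=\int_J\cos^{n-1}\theta\,d\theta .
$$
Let $\Sigma$ be its distribution function, and put $\II_n=\varphi\circ\Sigma^{-1}$. For integer $n$ this is the isoperimetric profile of the unit sphere $S^n$ with its normalized volume. For a Borel set $A\subset M$ we write
$$
A_r=\{\dist(\cdot,A)<r\},\qquad \mu^+(A)=\liminf_{r\to0}\frac{\mu(A_r)-\mu(A)}r .
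$$
We look for the smallest radius $R$ such that
\begin{equation}\label{iso}
\mu^+(A)\ge\frac1R\,\II_n(\mu(A))\qquad\text{for all Borel sets }A .
\end{equation}

Put $\kappa=K/(n-1)$. When $Z=0$ and $\Ric\ge K>0$ in dimension $n$, the L\'evy--Gromov theorem \cite{Gr} gives \eqref{iso} with radius $\kappa^{-1/2}$. Bayle \cite{Bay} extended it to gradient drifts. For $Z=0$, any $K$, and diameter at most $D$, B\'erard, Besson and Gallot \cite{BBG} proved \eqref{iso} with a radius depending on $K,n,D$. For $\kappa=1$ and for $\kappa=0$, their radii are respectively
\begin{equation}\label{BBG}
\Big(\frac1{W_n}\int_{-D/2}^{D/2}\cos^{n-1}t\,dt\Big)^{1/n}\qquad\text{and}\qquad\frac{D}{(1+nW_n)^{1/n}-1}.
\end{equation}
For gradient drifts, E. Milman \cite{Mi} found the best lower bound for $\mu^+(A)$ at each volume, as an infimum over a one-parameter family of models on the line. Klartag \cite{Kl} and Cavalletti--Mondino \cite{CM} treat such questions by needle decomposition.

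\subsection{Non-reversible semigroups}
All these results use the curvature of the weighted manifold $(M,\mu)$, through the Heintze--Karcher inequality or along needles. If $Z$ is not a gradient, the condition $CD(K,n)$ for $\LL$ gives no lower bound at all on that curvature (Example \ref{exa}).

Some tools do not need reversibility. Under $CD(K,\infty)$ with $K>0$, semigroup interpolation gives Gaussian isoperimetry and $\Phi$-entropy inequalities \cite{BL2,BG}. Theorems of Myers and Bishop--Gromov type are also available \cite{Ku,Ke}. None of these yields \eqref{iso} with a sharp radius.

Let $\cs,\sn$ be the solutions of $y''+\kappa y=0$ with $\cs(0)=\sn'(0)=1$ and $\cs'(0)=\sn(0)=0$. Assume that $\LL$ satisfies $CD(K,n)$ with $2\le n<\infty$, that $\partial M$ is empty or convex, and that the diameter is at most $D$, where $D\le\pi/\sqrt\kappa$ if $K>0$. We prove that, for every smooth drift satisfying these assumptions, \eqref{iso} holds with
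\begin{equation}\label{R}
R=R(K,n,D):=\frac1{W_n}\int_{-D/2}^{D/2}\cs(t)^{n-1}dt,
\end{equation}
and that no smaller radius works for the whole class.

Compared with \eqref{BBG}, the exponent $1/n$ is removed when $\kappa=1$. When $\kappa=0$, the order of the radius drops from $Dn/\log n$ to $D\sqrt n$. For surfaces with $Z=0$ the radius \eqref{R} is classical, see \cite{Ber}. For gradient drifts and $n>2$ it is implicit in \cite{Mi}, since the bound there is optimal at each volume, but we have not found it stated. Our proof uses neither isoperimetric minimizers nor needles. It is a maximum principle in which a Lipschitz function and two of its levels are optimized together.

Section 2 contains the isoperimetric theorem, in a stronger form involving two sets. In Section 3 we deduce $C_S(p)\le R^2/n$, which contains Theorem \ref{thmBL} in our setting, and we compare $(P_t)$ with the heat semigroup of the sphere in every $\Phi$-entropy. Section 4 discusses sharpness, and says what is left open.

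\section{Isoperimetric comparison with the sphere}

\subsection{Framework} Our assumptions are the following.

\medskip
{\it {\bf (A1)} $M$ is a smooth compact connected Riemannian manifold of dimension $d\ge1$. Its boundary is empty or has nonnegative second fundamental form $\mathrm{II}$. The vector field $Z$ is smooth, and $\LL=\Delta+Z$ carries the Neumann condition.

{\bf (A2) (Condition $CD(K,n)$)} $K\in\rr$, $\max(d,2)\le n<\infty$, and
$$
\Ric(v,v)-\langle\nabla_vZ,v\rangle-\frac{\langle Z,v\rangle^2}{n-d}\ge K|v|^2,\qquad v\in TM .
$$
For $n=d$ this means $Z=0$ and $\Ric\ge K$.

{\bf (A3)} The diameter of $M$ is at most $D$, and $D\le\pi/\sqrt\kappa$ if $K>0$.}
\medskip

The last requirement is no restriction, see Remark \ref{myers}.

By elliptic theory $\mu=e^{-V}dx$ with $V$ smooth. Put $b=Z+\nabla V$ and
$$
\QQ(w,\phi)=\int\big(\langle\nabla w,\nabla\phi\rangle-\phi\langle b,\nabla w\rangle\big)d\mu .
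$$
By Green's formula, $\QQ(w,\phi)=-\int\phi\,\LL w\,d\mu$ if $w$ is smooth and satisfies the Neumann condition. Such $w$ are dense in $H^1(M)$, so the invariance of $\mu$ gives $\int\langle b,\nabla w\rangle d\mu=0$ for all $w\in H^1(M)$. Hence
\begin{equation}\label{chain}
\QQ(u,\xi(u))=\int\xi'(u)|\nabla u|^2d\mu\qquad\text{for $u$ Lipschitz and $\xi\in C^1(\rr)$}.
\end{equation}
We denote by $\Lip$ the convex set of $1$-Lipschitz functions on $M$.

\subsection{An inequality for two sets}
With $R$ as in \eqref{R}, define the increasing bijection $\omega:[0,\frac D2]\to[0,\frac\pi2]$ by
\begin{equation}\label{omega}
\int_0^{\omega(\rho)}\cos^{n-1}\theta\,d\theta=\frac1R\int_0^\rho\cs(t)^{n-1}dt .
\end{equation}

\begin{thm}\label{main}
Assume {\bf (A1)}, {\bf (A2)} and {\bf (A3)}.
\begin{enumerate}[(a)]
\item If $A,B$ are Borel sets of positive measure and $r=\dist(A,B)>0$, then
\begin{equation}\label{two}
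\Sigma^{-1}(1-\mu(B))-\Sigma^{-1}(\mu(A))\ge2\,\omega(r/2).
\end{equation}
\item If $\mu(A)>0$ and $r>0$, then
\begin{equation}\label{conc}
\mu(A_r)\ge\Sigma\big(\Sigma^{-1}(\mu(A))+r/R\big).
\end{equation}
In particular \eqref{iso} holds with $R=R(K,n,D)$.
\end{enumerate}
\end{thm}

For integer $n$, the left-hand side of \eqref{two} is the distance between two antipodal caps of $S^n$ with measures $\mu(A)$ and $\mu(B)$. Since $\II_n$ is concave, (b) also gives
\begin{equation}\label{cheeger}
\mu^+(A)\ge\frac{\min(\mu(A),1-\mu(A))}{\int_0^{D/2}\cs(t)^{n-1}dt},
\end{equation}
which for $Z=0$ is Gallot's bound on the Cheeger constant \cite{Ga}.

The proof needs two lemmas and a proposition. The first lemma is where $n\ge2$ is used.

\begin{lem}\label{lemomega}
On $(0,D/2)$ we have
$$
\frac{\omega''}{\omega'}=(n-1)\Big(\omega'\tan\omega+\frac{\cs'}{\cs}\Big),\qquad
\omega'\ge\frac1R,\qquad \omega'\cot\omega\ge\frac{\cs}{\sn}.
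$$
\end{lem}

\begin{proof}
By \eqref{omega}, $\omega'=R^{-1}(\cs/\cos\omega)^{n-1}$. Its logarithmic derivative gives the identity.

Next, $\sin^2\omega\ge\kappa\sn^2$. This is clear if $\kappa\le0$. If $\kappa>0$, then $R\le\kappa^{-1/2}$ by {\bf (A3)}, so that \eqref{omega} gives $\omega(\rho)\ge\sqrt\kappa\,\rho$. As $\cs^2=1-\kappa\sn^2$, we get $\cos\omega\le\cs$, and therefore $\omega'\ge1/R$.

Finally, for $z<1$ put
$$
E(z)=\int_0^1\Big(\frac{1-zt^2}{1-z}\Big)^{\frac{n-2}2}dt=\int_0^1\Big(t^2+\frac{1-t^2}{1-z}\Big)^{\frac{n-2}2}dt .
$$
This function is nondecreasing because $n\ge2$. Taking $\sin\theta$ and $\sn(t)$ as integration variables turns \eqref{omega} into
$$
\sin\omega\,\cos^{n-2}\omega\;E(\sin^2\omega)=R^{-1}\,\sn\,\cs^{n-2}E(\kappa\sn^2).
$$
Hence
$$
\frac{\sn}{\cs}\,\omega'\cot\omega=\frac{\sn\,\cs^{n-2}}{R\sin\omega\cos^{n-2}\omega}=\frac{E(\sin^2\omega)}{E(\kappa\sn^2)}\ge1.\qedhere
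$$
\end{proof}

In the next two statements only {\bf (A1)} and {\bf (A2)} are assumed, and $\alpha,\beta$ are smooth functions on $\rr$ with
\begin{equation}\label{ab}
\alpha>0,\qquad\beta'=K\alpha^2-(n-1)\alpha'^2 .
\end{equation}
The second lemma says that a $1$-Lipschitz function can be diffused at a speed depending on its own value, and remain $1$-Lipschitz. The use of Bochner's formula at a maximum of the gradient follows \cite{Kr,BQ}.

\begin{lem}\label{lemlip}
Let $u\in\Lip$, and let $\vep>0$ satisfy $1+\vep\beta'>0$ on $u(M)$. There is $w\in\Lip$ such that
\begin{equation}\label{weak}
\int\frac{w-u-\vep\beta(u)}{\alpha(u)^2}\,\phi\,d\mu=-\vep\,\QQ(w,\phi)\qquad\text{for all Lipschitz }\phi .
\end{equation}
Moreover $w-u-\vep\beta(u)$ vanishes at some point.
\end{lem}

\begin{proof}
The last assertion follows from \eqref{weak} with $\phi=1$.

Suppose first that $u$ is smooth. Let $w$ be the smooth solution of the linear Neumann problem
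\begin{equation}\label{res}
w-\vep\,\alpha(u)^2\LL w=u+\vep\beta(u).
\end{equation}
It satisfies \eqref{weak}. Let $|\nabla w|$ attain its maximum $P$ at $x$. We may assume $P>0$.

At $x$, the function $|\nabla w|^2$ has zero gradient and nonpositive Hessian. This is clear at an interior point. If $x\in\partial M$, the outward derivative of $|\nabla w|^2$ is nonnegative by maximality, and it equals $-2\,\mathrm{II}(\nabla w,\nabla w)\le0$ by the Neumann condition. So the full gradient vanishes. The Hessian is then nonpositive on a half-space of directions, hence on all directions.

In particular $\nabla^2w(\nabla w,\cdot)=0$ at $x$, so $\nabla^2w$ has rank at most $d-1$ there. By Bochner's formula, {\bf (A2)} and the Cauchy--Schwarz inequality, we have at $x$
\begin{align*}
0\ge\tfrac12\LL|\nabla w|^2
&\ge\langle\nabla w,\nabla\LL w\rangle+KP^2+\frac{(\Delta w)^2}{d-1}+\frac{(Zw)^2}{n-d}\\
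&\ge\langle\nabla w,\nabla\LL w\rangle+KP^2+\frac{(\LL w)^2}{n-1}.
\end{align*}
Here a fraction with zero denominator has zero numerator, and is omitted.

Put $Q=\langle\nabla u,\nabla w\rangle(x)$, so that $|Q|\le P$. Differentiate \eqref{res} in the direction $\nabla w$. With $\alpha,\alpha',\beta'$ evaluated at $u(x)$, we find
\begin{align*}
P^2-(1+\vep\beta')Q&=\vep\big[\alpha^2\langle\nabla w,\nabla\LL w\rangle+2\alpha\alpha'Q\,\LL w\big]\\
&\le\vep\Big[-K\alpha^2P^2-\frac{(\alpha\LL w)^2}{n-1}+2\alpha'Q\,\alpha\LL w\Big]\\
&\le\vep\big[-K\alpha^2P^2+(n-1)\alpha'^2Q^2\big]\le-\vep\beta'P^2 .
\end{align*}
Thus $(1+\vep\beta')(P^2-Q)\le0$. So $P^2\le Q\le P$, that is $P\le1$.

For general $u$, choose smooth $u_j\in\Lip$ converging uniformly to $u$. For large $j$ the corresponding $w_j$ belong to $\Lip$, and they are uniformly bounded by the last assertion of the lemma. Along a subsequence they converge uniformly, and their gradients converge weakly in $L^2$. The limit satisfies \eqref{weak}.
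\end{proof}

\begin{prop}\label{key}
Let $g\in C^\infty(\rr)$ satisfy $g'=0$ on $\{g=0\}$. Let $u\in\Lip$ be such that
\begin{equation}\label{opt}
\int g(u)(w-u)\,d\mu\le0\qquad\text{for all }w\in\Lip .
\end{equation}
Then, for all $\alpha,\beta$ as in \eqref{ab},
\begin{equation}\label{keyineq}
\int(\beta g)(u)\,d\mu\le\int(\alpha^2g)'(u)\,d\mu .
\end{equation}
\end{prop}

\begin{proof}
For small $\vep$, let $w_\vep$ be given by Lemma \ref{lemlip}. These functions are uniformly bounded and $1$-Lipschitz. By \eqref{weak}, their only limit point as $\vep\to0$ is $u$. So $w_\vep\to u$ uniformly, and $\nabla w_\vep\to\nabla u$ weakly in $L^2$. Taking $\phi=(\alpha^2g)(u)$ in \eqref{weak} and using \eqref{opt}, we get $\int(\beta g)(u)d\mu\le\QQ(w_\vep,\phi)$. In the limit, \eqref{chain} gives
$$
\int(\beta g)(u)\,d\mu\le\int(\alpha^2g)'(u)\,|\nabla u|^2d\mu .
$$
Now $(\alpha^2g)'$ vanishes on $\{g=0\}$. It therefore suffices to show that $|\nabla u|=1$ almost everywhere on $\{g(u)\ne0\}$. This is a familiar property of Kantorovich potentials (see \cite{Kl}), and we recall the argument.

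Suppose that $u$ is differentiable at an interior point $x$, with $|\nabla u(x)|<1$ and $g(u(x))>0$. Choose $c,l>0$ such that, on the closed ball $\bar B(x,l)$, we have $g(u)>0$ and $u\ge u(x)-(1-c)\dist(x,\cdot)$. Following a shortest path from $x$, we see that $u\ge u(x)+cl-\dist(x,\cdot)$ outside this ball. The function
$$
w=\max\big(u,\;u(x)+cl-\dist(x,\cdot)\big)\in\Lip
$$
thus equals $u$ outside the ball, and it exceeds $u$ near $x$. This contradicts \eqref{opt}. The case $g(u(x))<0$ is symmetric.
\end{proof}

Inequality \eqref{keyineq} involves only the law of $u$ under $\mu$. We now apply a two-point maximum principle to the distribution function of this law. The idea of comparing with a symmetric one-dimensional model by moving two points apart comes from reflection coupling and from the method of moduli of continuity \cite{AC}. Here two levels are moved, at different speeds.

\begin{proof}[\bf Proof of Theorem \ref{main}]
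{\bf Step 1. Regularization.} Fix $\ell\in(0,\frac\pi2)$ and $\eta>0$. Put $\chi(\theta)=\max(-\ell,\min(\theta,\ell))$. Let $\varphi_\ell$ be the probability density on $\rr$ with
$$
\varphi_\ell'/\varphi_\ell=-(n-1)\tan\chi .
$$
Its distribution function $\Sigma_\ell$ is a $C^2$ diffeomorphism from $\rr$ onto $(0,1)$. As $\ell\to\frac\pi2$ we have $\Sigma_\ell\to\Sigma$, and hence $\Sigma_\ell^{-1}\to\Sigma^{-1}$ on $(0,1)$.

Let $k$ be a smooth probability density supported in $[-\eta,\eta]$, with distribution function $\Theta$. For $u\in\Lip$ put
$$
F_u(s)=\int\Theta(s-u)\,d\mu,\qquad U_u=\Sigma_\ell^{-1}\circ F_u .
$$
Call a triple $(u,s_0,s_1)\in\Lip\times\rr^2$ \emph{admissible} if
$$
\rho:=\frac{s_1-s_0}2-\eta\ge0,\qquad F_u(s_0)>0,\qquad F_u(s_1)<1 .
$$
Adding the same constant to $u,s_0,s_1$ changes nothing, so we may normalize $s_1=-s_0=\rho+\eta$. Admissibility then forces $\min u<-\rho$ and $\max u>\rho$. Hence $\rho<D/2$, and we can define
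$$
\Lambda(u,s_0,s_1)=2\omega(\rho)-U_u(s_1)+U_u(s_0).
$$
Since $U_u$ is nondecreasing, $\Lambda\le2\omega(\rho)\le\pi$. We shall prove that the supremum $\Lambda^*$ of $\Lambda$ over admissible triples satisfies
\begin{equation}\label{goal}
\Lambda^*\le8|\kappa|R\,\eta .
\end{equation}
For this purpose we may assume $\Lambda^*>0$.

\medskip
{\bf Step 2. The supremum is attained.} Consider normalized admissible triples with $\Lambda\ge\Lambda^*/2$. They satisfy $\rho\ge\rho_0$ for some fixed $\rho_0>0$, and $U_u(s_1)-U_u(s_0)\le\pi$. Since $M$ is connected, $u$ vanishes at some point $x$. So $|u|\le D$, and
$$
F_u(s_1)-F_u(s_0)\ge\mu(|u|\le\rho)\ge\mu(B(x,\rho_0))\ge c,
$$
where $c>0$ does not depend on the triple. Thus $U_u(s_1)$ is bounded below and $U_u(s_0)$ is bounded above. Their difference is at most $\pi$, so both are bounded, and the values $F_u(s_i)$ stay in a compact subset of $(0,1)$.

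By the Arzel\`a--Ascoli theorem, $\Lambda^*$ is attained at a normalized admissible triple with $0<\rho<D/2$. All nearby triples are admissible. We fix this maximizer, write $F,U$ for $F_u,U_u$, and evaluate $\omega,\cs,\sn$ and their derivatives at $\rho$ unless another argument is shown.

\medskip
{\bf Step 3. Variation of the levels.} The first-order conditions in $s_0$ and $s_1$ are
$$
U'(s_0)=U'(s_1)=\omega' .
$$
Put $\theta_i=\chi(U(s_i))$. Since $F=\Sigma_\ell(U)$, we have $F'(s_i)=\varphi_\ell(U(s_i))\,\omega'>0$ and
\begin{equation}\label{mi}
m_i:=\frac{F''(s_i)}{F'(s_i)}=-(n-1)\,\omega'\tan\theta_i+\frac{U''(s_i)}{\omega'} .
\end{equation}
Write $\theta_0=\zeta-\gamma$ and $\theta_1=\zeta+\gamma$. As $\chi$ is nondecreasing and $1$-Lipschitz,
\begin{equation}\label{gamma}
0\le\gamma\le\tfrac12\big(U(s_1)-U(s_0)\big)=\omega-\tfrac12\Lambda^* .
\end{equation}
We choose the speeds $\alpha_i=\cos\theta_i>0$, and set
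$$
a=\frac{\alpha_0+\alpha_1}2=\cos\zeta\cos\gamma>0,\qquad
e=\frac{\alpha_1-\alpha_0}2=-\sin\zeta\sin\gamma .
$$
Since $0\le\gamma<\omega<\frac\pi2$,
\begin{equation}\label{trig}
\begin{aligned}
\alpha_1^2\tan\theta_1-\alpha_0^2\tan\theta_0&=2(\cos^2\zeta-\sin^2\zeta)\sin\gamma\cos\gamma\\
&\le2\,(a^2\tan\gamma-e^2\cot\omega).
\end{aligned}
\end{equation}
The function $t\mapsto\Lambda(u,s_0-t\alpha_0,s_1+t\alpha_1)$ is maximal at $t=0$, so
$$
\alpha_0^2U''(s_0)-\alpha_1^2U''(s_1)\le-2a^2\omega'' .
$$
Together with \eqref{mi}, \eqref{trig} and the identity in Lemma \ref{lemomega}, this yields
\begin{equation}\label{upper}
\frac{\alpha_0^2m_0-\alpha_1^2m_1}{2(n-1)}\le a^2\omega'(\tan\gamma-\tan\omega)-e^2\omega'\cot\omega-a^2\frac{\cs'}{\cs}.
\end{equation}

\medskip
{\bf Step 4. Variation of the function.} Let $w\in\Lip$. The right derivative of $t\mapsto\Lambda(u+t(w-u),s_0,s_1)$ at $t=0$ equals $\omega'\int g(u)(w-u)d\mu$, where
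$$
g(t)=\frac{k(s_1-t)}{F'(s_1)}-\frac{k(s_0-t)}{F'(s_0)} .
$$
So \eqref{opt} holds. The two fractions are smooth and nonnegative, and are supported in the disjoint intervals $[\rho,\rho+2\eta]$ and $[-\rho-2\eta,-\rho]$. Hence $g'=0$ on $\{g=0\}$, and Proposition \ref{key} applies.

Take $\alpha,\beta$ as in \eqref{ab}, with $\alpha=\alpha_0$ on $(-\infty,-\rho]$ and $\alpha=\alpha_1$ on $[\rho,\infty)$. The right-hand side of \eqref{keyineq} is then $\alpha_0^2m_0-\alpha_1^2m_1$. Since $F'(s_i)=\int k(s_i-u)d\mu$, the left-hand side is an average of $\beta$ over $[\rho,\rho+2\eta]$ minus an average of $\beta$ over $[-\rho-2\eta,-\rho]$. On these two intervals $\beta'$ equals $K\alpha_1^2$ and $K\alpha_0^2$. Using $\alpha_0^2+\alpha_1^2\le4a^2$, we obtain
$$
\alpha_0^2m_0-\alpha_1^2m_1\ge(n-1)\int_{-\rho}^{\rho}(\kappa\alpha^2-\alpha'^2)\,dt-8|K|\eta\,a^2 .
$$
By approximation in $H^1(-\rho,\rho)$, this holds for every positive smooth $\alpha$ on $[-\rho,\rho]$ with end values $\alpha_0,\alpha_1$. We choose
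$$
\alpha(t)=a\,\frac{\cs(t)}{\cs(\rho)}+e\,\frac{\sn(t)}{\sn(\rho)}
=\frac{\alpha_0\,\sn(\rho-t)+\alpha_1\,\sn(\rho+t)}{\sn(2\rho)},
$$
which is positive by {\bf (A3)}, because $2\rho<D$. As $\alpha''=-\kappa\alpha$, the integral equals $-[\alpha\alpha']_{-\rho}^{\rho}$. Therefore
\begin{equation}\label{lower}
\frac{\alpha_0^2m_0-\alpha_1^2m_1}{2(n-1)}\ge-a^2\frac{\cs'}{\cs}-e^2\frac{\cs}{\sn}-4|\kappa|\eta\,a^2 .
\end{equation}

\medskip
{\bf Step 5. Conclusion.} Comparing \eqref{upper} with \eqref{lower}, we find
$$
a^2\omega'(\tan\omega-\tan\gamma)+e^2\Big(\omega'\cot\omega-\frac{\cs}{\sn}\Big)\le4|\kappa|\eta\,a^2 .
$$
By Lemma \ref{lemomega}, the second term is nonnegative and $\omega'\ge1/R$. By \eqref{gamma}, $\tan\omega-\tan\gamma\ge\Lambda^*/2$. This proves \eqref{goal}.

Let now $A,B,r$ be as in (a), and let $\eta<r/4$. Take $u=\dist(\cdot,A)$, $s_0=\eta$ and $s_1=r-\eta$. Then $F_u(s_0)\ge\mu(A)$ and $F_u(s_1)\le1-\mu(B)$. The triple is admissible, and \eqref{goal} gives
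$$
\Sigma_\ell^{-1}(1-\mu(B))-\Sigma_\ell^{-1}(\mu(A))\ge2\omega\Big(\frac r2-2\eta\Big)-8|\kappa|R\eta .
$$
Letting $\eta\to0$ and $\ell\to\frac\pi2$ proves (a).

For (b) we may assume $\mu(A_r)<1$. Apply (a) with $B=M\setminus A_r$, and use $\omega(\rho)\ge\rho/R$. This gives \eqref{conc}, and \eqref{iso} follows as $r\to0$.
\end{proof}

\begin{remark}\label{myers}
If $K>0$, then {\bf (A1)} and {\bf (A2)} imply that the diameter is at most $\pi/\sqrt\kappa$, as in \cite{Ku,Ke}. Lemma \ref{lemlip} gives a short proof which covers the boundary case.

Suppose $l=\dist(x,y)>\pi/\sqrt\kappa$. Choose $0\le h\in C_c^\infty(0,l)$ with $\int(\kappa h^2-h'^2)>0$. Apply the lemma to $u=\dist(x,\cdot)$, with $\alpha=h+\tau$, $\beta(0)=0$ and a small $\vep$ independent of $\tau\in(0,1]$. Near $x$ and $y$ we have $\alpha(u)=\tau$, so by \eqref{weak} the function $w-u-\vep\beta(u)$ tends to zero there as $\tau\to0$. A limit point $w\in\Lip$ then satisfies $w(y)-w(x)=l+\vep(n-1)\int(\kappa h^2-h'^2)>l$, which is impossible.
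\end{remark}

\section{Centered Sobolev inequality and convergence in $\Phi$-entropy}

We pass from Theorem \ref{main} to analytic estimates by symmetrization, following \cite{Il,BBG,ATL}. By \eqref{chain}, the non-reversible part of $\LL$ does not affect this method. The adjoint $(P_t^*)$ of $(P_t)$ in $L^2(\mu)$ is the Neumann diffusion semigroup generated by $\Delta-\nabla V-b$. It has the same invariant measure and also satisfies \eqref{chain}.

\subsection{Sobolev inequality}

\begin{thm}\label{thmS}
Assume {\bf (A1)}--{\bf (A3)}. Let $1\le p\le\frac{2n}{n-2}$ if $n>2$, and $1\le p<\infty$ if $n=2$. Then
\begin{equation}\label{CS}
C_S(p)\le\frac{R^2}n\le\frac1{2\pi}\Big(\int_{-D/2}^{D/2}\cs(t)^{n-1}dt\Big)^2 .
\end{equation}
Consequently, for $0\le f\in L^1(\mu)$,
$$
H^\mu_{\Phi_p}(P_tf)\le e^{-2nt/R^2}H^\mu_{\Phi_p}(f),
$$
and the same holds for $P_t^*$.
\end{thm}

For $K>0$ we have $R^2/n\le\frac{n-1}{nK}$, with strict inequality when $D<\pi/\sqrt\kappa$. So the bound of Theorem \ref{thmBL} holds without reversibility, and improves as soon as the diameter is not maximal.

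For smooth $f$ on $M$, let $f^*(\theta)=\inf\{t:\mu(f\le t)\ge\Sigma(\theta)\}$. This is the nondecreasing function on $(J,\sigma)$ with the same law as $f$.

\begin{lem}\label{PS}
The function $f^*$ is Lipschitz, and for every continuous $\psi\ge0$,
$$
\int\psi(f^*)\,(f^{*\prime})^2d\sigma\le R^2\int\psi(f)\,|\nabla f|^2d\mu .
$$
\end{lem}

\begin{proof}
Applied to $A=\{f\le f^*(\theta)\}$, inequality \eqref{conc} gives $f^*(\theta+r/R)\le f^*(\theta)+r\|\nabla f\|_\infty$. For bounded Borel $h\ge0$, the coarea formula, Sard's theorem and \eqref{iso} give
\begin{align*}
\int h(f)|\nabla f|\,d\mu&=\int h(t)\,\mu^+(f\le t)\,dt\\
&\ge\frac1R\int h(t)\,\II_n(\mu(f\le t))\,dt=\frac1R\int h(f^*)f^{*\prime}d\sigma .
\end{align*}
Since $f^*$ is monotone, $f^{*\prime}=q(f^*)$ almost everywhere for some bounded Borel $q\ge0$. Take $h=\psi q$, apply the Cauchy--Schwarz inequality to the left-hand side, and use that $f$ and $f^*$ have the same law.
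\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmS}]
On $(J,\sigma)$, inequality \eqref{Sp} holds with constant $1/n$ in the stated range of $p$. For $n>2$ this is the Bakry--Ledoux inequality for the Jacobi operator $\partial_\theta^2-(n-1)\tan\theta\,\partial_\theta$, see \cite{Le,DEKL}. For $n=2$ it is Beckner's inequality on $S^2$ \cite{Be}. Apply it to $f^*$ and use Lemma \ref{PS} with $\psi=1$. This gives \eqref{Sp} with constant $R^2/n$ for smooth $f$, and then in general by density.

The second inequality in \eqref{CS} follows from $nW_n^2\ge nW_nW_{n+1}=2\pi$. The decay estimates follow from Theorem \ref{thmCW}.
\end{proof}

\subsection{General $\Phi$-entropies and total variation}
Let $(T_t)$ be the Jacobi semigroup on $L^2(\sigma)$, with generator
$$
\LL_J=R^{-2}\big(\partial_\theta^2-(n-1)\tan\theta\,\partial_\theta\big).
$$
For $t>0$, its kernel with respect to $\sigma$ is continuous on $J\times J$, by the Gegenbauer expansion. Let $q_t$ be this kernel with one variable equal to $\frac\pi2$. For integer $n$, $q_t$ is the heat kernel of the $n$-sphere of radius $R$, issued from a pole. Let $p_t(x,y)$ be the kernel of $P_t$ with respect to $\mu$.

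\begin{thm}\label{thmH}
Assume {\bf (A1)}--{\bf (A3)}. Let $\Phi$ be continuous and convex on $[0,\infty)$, and let $t>0$. For smooth $f\ge0$,
\begin{equation}\label{maj}
H^\mu_\Phi(P_tf)\le H^\sigma_\Phi(T_tf^*),
\end{equation}
and the same holds for $P_t^*$. For every $x\in M$,
\begin{equation}\label{ker}
H^\mu_\Phi(p_t(x,\cdot))\le H^\sigma_\Phi(q_t).
\end{equation}
In particular
$$
\int|p_t(x,\cdot)-1|\,d\mu\le\int|q_t-1|\,d\sigma,\qquad \min_Jq_t\le p_t(x,y)\le\max_Jq_t .
$$
\end{thm}

\begin{proof}
For $h\in L^2(\sigma)$ put $\widehat h(\theta)=\int_\theta^{\pi/2}h\,d\sigma$. Write $f\prec h$ if $\widehat{f^*}\le\widehat h$ on $J$, with equality at $-\frac\pi2$. This implies
\begin{equation}\label{hinge}
\int(f-c)_+d\mu=\max_{\theta}\int_\theta^{\pi/2}(f^*-c)\,d\sigma\le\int(h-c)_+d\sigma,\qquad c\in\rr .
\end{equation}

Let $f$ be smooth, $f\prec h$ and $\tau>0$. We claim that $w=(1-\tau\LL)^{-1}f$ and $v=(1-\tau\LL_J)^{-1}h$ satisfy $w\prec v$. Their means agree. For nondecreasing $\xi\in C^1(\rr)$, \eqref{chain} and the Hardy--Littlewood inequality give
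$$
\int\xi(w)w\,d\mu+\tau\int\xi'(w)|\nabla w|^2d\mu=\int\xi(w)f\,d\mu\le\int\xi(w^*)f^*d\sigma .
$$
By Lemma \ref{PS} and an integration by parts,
$$
\int_J\xi'(w^*)\,w^{*\prime}\Big[\widehat{w^*}-\widehat{f^*}+\tau R^{-2}\varphi\,w^{*\prime}\Big]d\theta\le0 .
$$
Here $\xi'\ge0$ is arbitrary, and $w^*$ is injective on $\{w^{*\prime}>0\}$. So the bracket is nonpositive almost everywhere on that set. Where $w^{*\prime}=0$, the bracket is $\widehat{w^*}-\widehat{f^*}$. This is nonpositive by Jensen's inequality, since the resolvent is a Markov operator preserving $\mu$.

On the other hand, integrating the equation for $v$ gives $\widehat v+\tau R^{-2}\varphi v'=\widehat h$. Hence $Y=\widehat{w^*}-\widehat v$ vanishes at $\pm\frac\pi2$ and satisfies
$$
Y+\tau R^{-2}\varphi\,(w^*-v)'\le0\quad\text{a.e.},\qquad Y'=-\varphi\,(w^*-v).
$$
If $Y$ had a positive maximum, $w^*-v$ would vanish at that point and be strictly decreasing nearby. Then $Y$ would increase to the right of the point, a contradiction. The claim follows.

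Start from $f\prec f^*$, apply the claim $j$ times with $\tau=t/j$, and let $j\to\infty$ in \eqref{hinge}. We get $\int(P_tf-c)_+d\mu\le\int(T_tf^*-c)_+d\sigma$ for all $c$, and the means are equal. This implies \eqref{maj}. The proof for $P_t^*$ is identical.

Finally, let $f_s=p_s(x,\cdot)$, so that $p_{t+s}(x,\cdot)=P_t^*f_s$. As $s\to0$, $f_s\mu$ tends weakly to $\delta_x$. Since $\mu$ has no atoms, $f_s^*\sigma$ tends weakly to $\delta_{\pi/2}$. Hence $T_tf_s^*\to q_t$ uniformly, which gives \eqref{ker}. For the last assertions take $\Phi(z)=|z-1|$, $(z-\max q_t)_+$ and $(\min q_t-z)_+$.
\end{proof}

\subsection{Reflected diffusions and infinite dimension}
The condition $CD(K,\infty)$ is {\bf (A2)} without the term in $\langle Z,v\rangle^2$. Let $\mathcal N$ be the standard Gaussian distribution function.

\begin{cor}\label{corinf}
Assume {\bf (A1)}, $CD(K,\infty)$, and that the diameter is at most $D$. Put $G=\int_{-D/2}^{D/2}e^{-Kt^2/2}dt$. Then
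$$
\mu^+(A)\ge\frac1G\exp\Big(-\frac12\,\mathcal N^{-1}(\mu(A))^2\Big)
$$
for all Borel sets $A$, and $C_S(p)\le G^2/(2\pi)$ for $1\le p\le2$.
\end{cor}

\begin{proof}
For large $n$, {\bf (A2)} and {\bf (A3)} hold with $K-\|Z\|_\infty^2/(n-d)$ in place of $K$. As $n\to\infty$, $\cs(t)^{n-1}\to e^{-Kt^2/2}$ uniformly on $[-\frac D2,\frac D2]$, and $\sqrt n\,\Sigma^{-1}(v)\to\mathcal N^{-1}(v)$. Pass to the limit in \eqref{iso} and \eqref{CS}.
\end{proof}

Let $\Omega\subset\rr^d$ be a smooth bounded convex domain of diameter $D$. For reflected Brownian motion in $\Omega$ with $d\ge3$, Theorem \ref{thmS} gives
$$
C_S(p)\le\frac{D^2}{2\pi},\qquad1\le p\le\frac{2d}{d-2}.
$$
For these domains, this makes the constant in \cite[\S3.3]{CW} explicit and independent of the dimension.

Now add any smooth drift with $\langle Z(x)-Z(y),x-y\rangle\le0$. By Corollary \ref{corinf}, the stationary law still satisfies $C_S(p)\le D^2/(2\pi)$ for $1\le p\le2$. Its Cheeger constant is at least $2/D$, exactly as for a log-concave measure on $\Omega$.

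\section{Sharpness and an example}

\subsection{The model in dimension one}

\begin{prop}\label{sharp}
Let $K\in\rr$, $2\le n<\infty$ and $D>0$, with $D\le\pi/\sqrt\kappa$ if $K>0$. In the class defined by {\bf (A1)}--{\bf (A3)}, the radius $R(K,n,D)$ in \eqref{iso} and the constant in \eqref{cheeger} are optimal. So is the right-hand side of \eqref{two}, for each $r\in(0,D)$.
\end{prop}

\begin{proof}
Suppose first that $\cs(D/2)>0$. Take $M=[-\frac D2,\frac D2]$ and $Z=(n-1)\cs'/\cs$. Then $-Z'-Z^2/(n-1)=K$, so the assumptions hold, and $\mu$ has density $\cs^{n-1}/(RW_n)$. By \eqref{omega}, equality holds in \eqref{two} for $A=[-\frac D2,-\frac r2]$ and $B=[\frac r2,\frac D2]$. Equality holds in \eqref{iso} and \eqref{cheeger} for $A=[-\frac D2,0]$. The remaining case $D=\pi/\sqrt\kappa$ follows by using shorter intervals, since $R$ and $\omega$ depend continuously on $D$.
\end{proof}

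For integer $n$, the radius cannot be lowered even for geodesically convex domains of $n$-dimensional manifolds with $Z=0$. Indeed, by \cite[Theorem 1.5]{Mi}, the infimum of their isoperimetric profiles at volume $\frac12$ is at most that of the interval above.

\begin{remark}
The optimality in Proposition \ref{sharp} concerns isoperimetry. The bound $C_S(p)\le R^2/n$ is optimal when $D=\pi/\sqrt\kappa$: recall that $C_S(p)\ge C_S(1)$, and test the Poincar\'e inequality with the function $\sn$ on the intervals above. When $K=0$ it is within a factor $\pi/2$ of the best possible bound, since $C_S(1)=D^2/\pi^2$ for an interval with no drift. We do not claim that it is optimal in other cases.

Two questions remain open for non-reversible generators. We do not know whether $C_S(1)\le D^2/\pi^2$ when $K=0$. Nor do we know whether Milman's bound \cite{Mi} holds at every volume; Theorem \ref{main} gives it at volume $\frac12$.
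\end{remark}

\subsection{The invariant measure has no curvature bound}
The following example shows that our results cannot be deduced by applying the reversible theory to $\mu$.

\begin{example}\label{exa}
Let $K<1$, $n>2$ and $C>0$. There is a drift on the unit sphere $S^2$ satisfying $CD(K,n)$ for which $\Ric+\nabla^2V$ has the eigenvalue $1-2C$ at some point.

Use a stereographic coordinate $z$, in which the metric is $e^{2h}|dz|^2$ with $h(0)=0$. Given a small $\delta>0$, choose a smooth $\xi:\rr\to[0,C]$ which equals $C$ near $-\infty$, vanishes on $[0,\infty)$, and satisfies $|\xi'|+|\xi''|\le\delta$. Define real functions $\varrho,\psi$ and a drift $Z$ by
$$
\varrho+i\psi=1+z^2\xi(\log|z|),\qquad Z=\frac{\nabla\varrho+\nabla^\perp\psi}{\varrho},
$$
where $\perp$ is the rotation by $\pi/2$.

Since $\xi(\log|z|)\le\delta\big|\log|z|\big|$, we have $\|\varrho-1\|_{C^1}=O(\delta)$, uniformly in $C$. In particular $\varrho>0$. As $\nabla^\perp\psi$ is divergence free, $\mu$ is proportional to $\varrho\,dx$. In complex notation,
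$$
\varrho Z=2e^{-2h}\partial_{\bar z}(\varrho+i\psi)=e^{-2h}\,\frac{z^2}{\bar z}\,\xi'(\log|z|).
$$
Thus $\|Z\|_{C^1}=O(\delta)$ uniformly in $C$, and $CD(K,n)$ holds once $\delta$ is small in terms of $K$ and $n$. Near $z=0$, however, $\varrho=1+C\operatorname{Re}z^2$. So the Hessian of $V=-\log\varrho+\text{const}$ at $0$ has eigenvalues $\pm2C$.
\end{example}

\end{document}
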